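# A Short Proof That Deep Convolutional Neural Networks with Zero-Padding Represent Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liu, Lin and Zhou showed that a one-channel convolutional network with zero-padding, shared biases and pooling can represent any deep fully connected ReLU network exactly, with a comparable number of parameters and in a translation-invariant way. We prove this theorem by one induction, which removes a layer at a time, and one comparison of coefficients. The only external fact used is that a real polynomial splits into linear and quadratic factors. No Toeplitz matrices, bounds on products of filters or formulas for hidden layers are needed. The proof also shows that every shared bias may be fixed at 1, and it attains the least possible depth per fully connected layer when the filter length is even.

**Index Terms.** Deep convolutional neural network, zero-padding, pooling, exact representation, translation-invariance.

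## 1 Introduction

Much of the approximation theory of deep learning concerns deep fully connected networks (DFCNs), while many networks used in practice are convolutional. Representation theorems connect the two: once a convolutional network reproduces a DFCN of similar size, it inherits the approximation power of that DFCN.

Such connections are known for several architectures, including circular convolutions [6] and two-dimensional multi-channel convolutions [7]. For one channel with zero-padding the width grows from layer to layer, and one speaks of an expansive deep convolutional neural network (eDCNN). Zhou proved that these networks are universal [2], [3] and that, with downsampling, they represent every DFCN [4]. His results underlie later work on radial functions [5], consistency [8] and anisotropic smoothness [9]. The main theorem of Han, Liu, Lin and Zhou [1, Theorem 2], whose one-layer case is [1, Theorem 1], adds two requirements. All neurons of a layer share one bias, except just before pooling. Moreover, a translation of the input can be undone by moving the pooling location.

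The proofs known to us in this setting follow one plan, of which [3] gives the shortest version we know. The rows of a weight matrix are stacked into a long filter. This filter is factored into short ones, and the factorization is transferred to Toeplitz matrices. Next, all partial products are bounded, the biases are chosen from these bounds, and every hidden layer is computed. Finally the accumulated bias is cancelled. Shared biases and translations lengthen the argument, and the proof in [1] passes through five lemmas, two of them quoted. This raises three questions.

⋄ (P1): Can a long filter be realized without estimating or computing the successive hidden layers?

⋄ (P2): Does translation-invariance need an argument of its own?

⋄ (P3): How much of the depth, and of the algebra, is necessary?

Our answers are as follows.

• *Method.* We run the induction over all target maps $x\mapsto\sigma(u*x+c)$, with the vector $c$ left arbitrary. After one suitably scaled layer with bias 1, what remains to be computed is a target of the same kind with a shorter filter. The bias is absorbed into $c$ and never has to be tracked. This settles (P1). For (P2), a single identity between coefficients gives both the representation and the invariance.

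• *Statement.* We obtain the theorem of [1] for the same architecture and depth, with an indexing slip in its translation clause corrected (Section 5). In addition, the shared biases are all 1, and the filter length $s$ may exceed the input dimension.

• *Limits.* For even $s$, an $n\times d$ layer needs only $\lceil (nd-1)/s\rceil$ convolutional layers, and this is optimal. We also show that the theorem itself implies a factorization statement for real polynomials, so some factoring is unavoidable. These facts address (P3).

Three ideas in our proof are Zhou's [2], [3], [4]: stacking the rows, factoring the resulting polynomial, and keeping ReLU in its linear range. Rescaling adjacent layers is a standard device. The role of the parity of the filter length was determined for linear networks by Kohn, Merkh, Montúfar and Trager [10]. Our contribution is the induction that makes the rest of the earlier argument unnecessary. The statistical consistency result [1, Theorem 3] is not treated here.

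Section 2 fixes notation. Sections 3 and 4 give the two steps of the proof, and Section 5 states the main theorems. Section 6 works out an example, and Section 7 concludes. All proofs are in the Appendix.

## 2 Deep Convolutional Neural Networks

Let $\sigma(a)=\max\{a,0\}$ act on vectors entrywise. The feature map of a DFCN with widths $d_0=d,d_1,\dots,d_J$ is
$$
V=f_J\circ\dots\circ f_1,\qquad f_j(x)=\sigma(W^jx+\theta^j),\tag{1}
$$
where $W^j\in\mathbb R^{d_j\times d_{j-1}}$ and $\theta^j\in\mathbb R^{d_j}$. As in [1], inputs range over a cube. We take $\mathbb I^d=[-R,R]^d$ with $R>0$ arbitrary.

Fix an integer $s\ge2$ and put
$$
r=2\lfloor s/2\rfloor ,
$$
so that $r$ is even and $s-1\le r\le s$. A *filter* is a sequence $w$ supported on $\{0,\dots,s\}$. Its zero-padded convolution with $x\in\mathbb R^m$ is
$$
(w*x)_i=\sum_{k=1}^m w_{i-k}x_k,\qquad 1\le i\le m+s .
$$

We identify $w$ with the polynomial $\sum_{k=0}^s w_kz^k$, and $x$ with $\sum_{k=1}^m x_kz^k$. Filters are then the real polynomials of degree at most $s$, and $\mathbb R^m$ consists of those of degree at most $m$ with no constant term. The convolution $w*x$ is the product $wx$. We write $y_k$ for the coefficient of $z^k$ in any polynomial $y$, and $\mathbf 1_m=z+\dots+z^m$ for the all-ones vector.

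**Definition 1.** A *block of depth $L$ on $\mathbb R^m$* is a map $F:\mathbb R^m\to\mathbb R^{m+Ls}$ of the form
$$
h^0=x,\qquad h^\ell=\sigma(w^\ell h^{\ell-1}+b^\ell\mathbf 1_{m+\ell s})\quad(1\le \ell<L),\qquad F(x)=\sigma(w^Lh^{L-1}+\vec b).
$$
Here $w^1,\dots,w^L$ are filters, $b^1,\dots,b^{L-1}\in\mathbb R$ are the *shared biases*, and $\vec b\in\mathbb R^{m+Ls}$.

A block is the restricted eDCNN of [1] before pooling. Placing one layer with a shared bias in front of a block of depth $L-1$ on $\mathbb R^{m+s}$ gives a block of depth $L$ on $\mathbb R^m$.

## 3 The Role of Zero-Padding

Because of zero-padding, convolution is exactly multiplication of polynomials. Hence, if $u=vw$,
$$
ux+c=v\,(wx+\mathbf 1)+(c-v\mathbf 1).\tag{2}
$$
The right side has the same form as the left, with a shorter filter $v$ and the new input $wx+\mathbf 1$. If $w$ is small, this input is nonnegative and ReLU leaves it unchanged. Repeating the step answers (P1).

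**Proposition 1.** *Let $L,m\ge1$ and let $K\subset\mathbb R^m$ be bounded. For every real polynomial $u$ of degree at most $Lr$ and every $c\in\mathbb R^{m+Ls}$, there is a block $F$ of depth $L$ on $\mathbb R^m$, with all shared biases equal to $1$, such that*
$$
F(x)=\sigma(ux+c),\qquad x\in K .
$$

In the construction, the entries of $h^1,\dots,h^{L-1}$ stay in $[0,2]$. The overall scale is carried by the last layer, for whose parameters we claim no bound.

## 4 The Role of Pooling

Location-based pooling [1], [4] with step $d$ and offset $t$ is the map
$$
\mathcal S_{d,t}(y)=(y_{d+t},\,y_{2d+t},\,y_{3d+t},\dots).
$$
For $y\in\mathbb R^M$ it has $\lfloor M/d\rfloor$ entries, where $y_k=0$ for $k>M$. As in [1], the result is regarded as a vector of the required length $n$. In our construction all further entries vanish, so only zeros are dropped. For a block $F$ of depth $L$ on $\mathbb R^d$, the map $\mathcal S_{d,t}\circ F$ is the feature extractor denoted by $\vec V_L^{s,R,d,t}$ in [1].

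Translating $x\in\mathbb R^d$ by $t$ places gives $z^tx$. We call an integer $t$ *admissible for $x$* if $0\le t<d$ and $z^tx\in\mathbb R^d$. The value $0$ is always admissible. If $x$ is supported on $\{j,\dots,j+p-1\}$, then every $0\le t\le d-p+1-j$ is admissible. An admissible translate of a point of $\mathbb I^d$ lies in $\mathbb I^d$.

The next identity treats all offsets at once and answers (P2).

**Proposition 2.** *For $W\in\mathbb R^{n\times d}$ and $\theta\in\mathbb R^n$, set*
$$
u=\sum_{i=1}^n\sum_{j=1}^d W_{ij}\,z^{id-j},\qquad c=\sum_{i=1}^n\sum_{t=0}^{d-1}\theta_i\,z^{id+t}.\tag{3}
$$
*Then, for every $x\in\mathbb R^d$ and $0\le t<d$,*
$$
\mathcal S_{d,t}(u\,z^tx+c)=(Wx+\theta,\,0,\,0,\dots).
$$

The polynomial $u$ is Zhou's stacked filter [3]. The vector $c$ repeats each $\theta_i$ at $d$ consecutive positions. The construction in [1] places $\theta_i$ only at position $id$, which loses $\theta$ at the offsets $0<t<d$.

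## 5 Performance of eDCNNs in Feature Extraction

The two propositions together represent one fully connected layer.

**Theorem 1.** *Let $s\ge2$ and $n,d,L\ge1$ with $Lr\ge nd-1$. In particular, one may take $L=\lceil nd/(s-1)\rceil$. For every $W\in\mathbb R^{n\times d}$ and $\theta\in\mathbb R^n$ there is a block $F$ of depth $L$ on $\mathbb R^d$, with all shared biases equal to $1$, such that*
$$
\sigma(Wx+\theta)=\mathcal S_{d,0}F(x)=\mathcal S_{d,t}F(z^tx)
$$
*for all $x\in\mathbb I^d$ and all $t$ admissible for $x$.*

Composition gives the main theorem.

**Theorem 2.** *Let $s\ge2$, let $V$ be a DFCN feature map (1), and let $L_j\ge1$ satisfy $L_jr\ge d_jd_{j-1}-1$ for $1\le j\le J$. In particular, one may take $L_j=\lceil d_jd_{j-1}/(s-1)\rceil$. There are blocks $F_j$ of depth $L_j$ on $\mathbb R^{d_{j-1}}$, with all shared biases equal to $1$, such that the networks*
$$
N_t=(\mathcal S_{d_{J-1},0}\circ F_J)\circ\dots\circ(\mathcal S_{d_1,0}\circ F_2)\circ(\mathcal S_{d_0,t}\circ F_1)
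$$
*satisfy*
$$
V(x)=N_0(x)=N_t(z^tx)
$$
*for all $x\in\mathbb I^d$ and all $t$ admissible for $x$.*

With $L_j=\lceil d_jd_{j-1}/(s-1)\rceil$ the architecture, and hence the parameter count, is that of [1, Theorem 2]. The same parameters serve all inputs and all admissible translations.

**Remark (the translation clause in [1]).** As printed, [1] pairs the offset $k$, for $1\le k\le d-p+1$, with a matrix $A_{k,d}$ that moves entries by $k-1$ places and discards those that pass position $d$. Two corrections are forced, for any construction. Take $d=s=k=2$ and $p=1$, and let $e_1,e_2$ be the unit vectors.

- *The offset must match the displacement.* Let $n=2$, $W=0$ and $\theta=(0,1)^T$. Representation at $e_2$ gives $F(e_2)_4=1$. But $F(e_2)_4$ is also the first entry of $\mathcal S_{2,2}F(A_{2,2}e_1)$, which the printed identity requires to be $0$.
- *The support must stay in $\{1,\dots,d\}$.* Let $n=1$, $W=(0\ \ 1)$ and $\theta=0$. The inputs $e_2$ and $e_2/2$ have different features, yet $A_{2,2}$ maps both to $0$.

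Our statements make these two corrections. They cover the range of offsets $t\le d-p+1-j$ that appears in [1, Corollary 2].

The table compares the two proofs.

| Step in [1] | In this paper |
|---|---|
| Stacking of rows (Lemma 7) | Kept, as Proposition 2 |
| Quoted factorization into short filters (Lemma 5), padded with delta filters | One factor is split off in the induction step |
| Quoted product rule for Toeplitz matrices (Lemma 6) | Not needed |
| Bounds $B^\ell$ on all partial products, and biases $2^{\ell-1}B^\ell$ | Not needed; shared biases equal 1 |
| Formula for every hidden layer (Lemma 9), and cancellation of the accumulated bias | Replaced by (2) |
| Commutation with translations (Lemma 4, Proposition 1, Corollary 1) | Multiplication by $z^t$ |

We turn to (P3). The next result is not used in proving Theorems 1 and 2.

**Proposition 3.** *Fix $s,n,d,L$. Suppose that for all $W\in\mathbb R^{n\times d}$ and $\theta\in\mathbb R^n$, some block $F$ of depth $L$ on $\mathbb R^d$ satisfies $F(x)_{id}=\sigma(Wx+\theta)_i$ for $x\in\mathbb I^d$ and $1\le i\le n$. Then:*

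*(i) $Ls\ge nd-1$.*

*(ii) If $n=1$ and $L=2$, every real polynomial is congruent modulo $z^d$ to a product of two real polynomials of degree at most $s$.*

By (i), the condition $Lr\ge nd-1$ in Theorem 1 is necessary as well as sufficient when $s$ is even. For $s=2$ it halves the depth used in [1]. For odd $s$ it gives the depth $\lceil(nd-1)/(s-1)\rceil$, which appears in [5] for networks with less restricted biases.

Part (ii) applies to [1, Theorem 1] with $n=1$ and $d=2s-2$. Every proof of that theorem therefore establishes a factorization result for real polynomials.

## 6 A Numerical Example

The construction can be checked by hand. Take $n=d=s=2$, $\mathbb I^2=[-1,1]^2$ and
$$
W=\begin{pmatrix}-1&1\\-2&-1\end{pmatrix},\qquad u=1-z-z^2-2z^3=(2-4z)\cdot\tfrac12(1+z+z^2).
$$
The first layer has filter $w=\frac12(1,1,1)$ and bias $1$, so
$$
h^1=\mathbf 1_4+\tfrac12(x_1,\ x_1+x_2,\ x_1+x_2,\ x_2)\in[0,2]^4 .
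$$
The second layer has filter $v=(2,-4,0)$ and bias vector
$$
c-v\mathbf 1_4=(-2,\ \theta_1+2,\ \theta_1+2,\ \theta_2+2,\ \theta_2+4,\ 0).
$$
Its output is
$$
F(x)=\sigma(x_1,\ -x_1+x_2+\theta_1,\ -x_1-x_2+\theta_1,\ -2x_1-x_2+\theta_2,\ -2x_2+\theta_2,\ 0).
$$
Entries 2 and 4 form $\sigma(Wx+\theta)$. Entries 3 and 5 at the input $(0,a)$ equal entries 2 and 4 at the input $(a,0)$, as Theorem 1 asserts.

## 7 Conclusion

The representation of DFCNs by eDCNNs rests on two identities. Identity (2) removes one convolutional layer while preserving the form of the target. Proposition 2 reads a matrix product off a polynomial product at any offset. Together they prove the theorem of [1] with fixed shared biases and, for even filter length, with optimal depth for each fully connected layer.

## Appendix: Proofs

### A. The main theorem

**Proof of Proposition 1.** We use induction on $L$, for all $m,K,u,c$ at once. If $L=1$, then $u$ is a filter and $x\mapsto\sigma(ux+c)$ is already a block.

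Let $L>1$. We first write $u=vw$ with $\deg w\le r$ and $\deg v\le(L-1)r$. If $\deg u\le r$, take $w=u$ and $v=1$. Otherwise, split $u$ into real linear and quadratic factors and multiply the linear ones in pairs. This gives $\lfloor(\deg u)/2\rfloor\ge r/2$ quadratics, and we let $w$ be the product of $r/2$ of them.

Since $K$ is bounded, we may replace $(v,w)$ by $(v/\varepsilon,\varepsilon w)$ with $\varepsilon>0$ so small that all entries of $wx$ lie in $[-1,1]$ for $x\in K$. Write $\mathbf 1=\mathbf 1_{m+s}$. On $K$, the layer with filter $w$ and bias $1$ then outputs
$$
y=\sigma(wx+\mathbf 1)=wx+\mathbf 1\in[0,2]^{m+s}.
$$
Apply the induction hypothesis to the set $[0,2]^{m+s}$, the polynomial $v$ and the vector $c-v\mathbf 1\in\mathbb R^{(m+s)+(L-1)s}$. It gives a block $G$ of depth $L-1$, with shared biases $1$, for which
$$
G(y)=\sigma(vy+c-v\mathbf 1)=\sigma(ux+c).
$$
Thus $F(x)=G(\sigma(wx+\mathbf 1))$ is the required block. ∎

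**Proof of Proposition 2.** Let $i\ge1$. The coefficient of $z^{id+t}$ in $u\,z^tx+c$ is $(ux)_{id}+c_{id+t}$, and
$$
ux=\sum_{a=1}^n\sum_{j,k=1}^d W_{aj}\,x_k\,z^{ad+k-j}.
$$
Since $|k-j|<d$, the exponent equals $id$ exactly when $a=i$ and $k=j$. The coefficient is therefore $(Wx)_i+\theta_i$ for $i\le n$, and $0$ for $i>n$. ∎

**Proof of Theorem 1.** Take $u$ and $c$ from (3). Then $\deg u\le nd-1\le Lr$. Also $c\in\mathbb R^{d+Ls}$, and pooling has at least $n$ entries, because $nd+d-1\le d+Ls$. Proposition 1 gives a block with $F(x)=\sigma(ux+c)$ on $\mathbb I^d$. If $t$ is admissible for $x\in\mathbb I^d$, then $z^tx\in\mathbb I^d$. Pooling commutes with $\sigma$, so Proposition 2 yields
$$
\mathcal S_{d,t}F(z^tx)=\sigma\big(\mathcal S_{d,t}(u\,z^tx+c)\big)=\sigma(Wx+\theta).
$$
This includes $t=0$. Finally, $L=\lceil nd/(s-1)\rceil$ is allowed because $r\ge s-1$. ∎

**Proof of Theorem 2.** By continuity, $f_{j-1}\circ\dots\circ f_1$ maps $\mathbb I^d$ into some cube $[-R_j,R_j]^{d_{j-1}}$. For $j=1$ take $\mathbb I^d$ itself. Let $F_j$ be the block that Theorem 1 provides for $f_j$ on this cube. Then $\mathcal S_{d_0,t}F_1(z^tx)=f_1(x)$, and each later map $\mathcal S_{d_{j-1},0}\circ F_j$ agrees with $f_j$ on the input it receives. Hence $N_t(z^tx)=V(x)$ for every admissible $t$, including $t=0$. ∎

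### B. The limits of the construction

**Proof of Proposition 3.** Let $W\ne0$. Choose $\theta$ so that all entries of $Wx+\theta$ are positive on $\mathbb I^d$, and let $F$ be a block as in the hypothesis.

Start with the interior of $\mathbb I^d$ and visit the neurons of $F$ one at a time. If the input of a neuron is positive somewhere on the current open set, shrink the set to where it is positive. Otherwise that neuron outputs $0$ throughout the set. We end with a nonempty open set on which the ReLU of layer $\ell$ acts as a fixed diagonal matrix $D_\ell$ with entries in $\{0,1\}$. On this set $F$ is affine. Comparing linear parts gives, for all $x\in\mathbb R^d$ and $1\le i\le n$,
$$
(Wx)_i=\Big(D_L\big(w^L\cdots D_2(w^2D_1(w^1x))\cdots\big)\Big)_{id}.\tag{4}
$$

(i) The right side of (4) is linear in each filter, and no filter vanishes since $W\ne0$. Divide each of $w^1,\dots,w^{L-1}$ by one of its nonzero coefficients, and multiply $w^L$ by these numbers. This preserves $W$ and leaves $(L-1)s+(s+1)=Ls+1$ free coefficients.

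There are finitely many choices of the $D_\ell$ and of the normalized positions. So finitely many polynomial images of $\mathbb R^{Ls+1}$ cover $\mathbb R^{n\times d}\setminus\{0\}$. If $Ls+1<nd$, each image has Lebesgue measure zero, which is impossible.

(ii) Let $\delta_i$ be the diagonal entries of $D_1$, with $\delta_i=0$ for $i\le0$. Define a filter $\tilde w$ by $\tilde w_k=\delta_{d-k}w^2_k$ for $0\le k\le s$. Since $W\neq0$, the $d$-th diagonal entry of $D_2$ is $1$, and (4) reads
$$
Wx=\sum_{k=0}^s w^2_k\,\delta_{d-k}\,(w^1x)_{d-k}=(\tilde w\,w^1x)_d .
$$
Taking $x=z^j$ gives $W_{1j}=(\tilde w\,w^1)_{d-j}$ for $1\le j\le d$. Hence
$$
\sum_{j=1}^d W_{1j}z^{d-j}\equiv\tilde w\,w^1\pmod{z^d}.
$$
The left side runs through all nonzero residues modulo $z^d$, and the zero residue is $0\cdot0$. ∎
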